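# Optimal Recalibration of Label Sets: A Hierarchy of Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Tian and Yang showed that a binary online predictor can be made $\varepsilon$-calibrated, at excess squared loss $\varepsilon^2$, in $\Theta(\varepsilon^{-3})$ rounds. We determine how far this rate extends to $k$ classes. The learner outputs one probability vector per round, and the total probability it gives to each set of at most $r$ labels must be calibrated. Under the Brier loss, we prove that the optimal horizon is

$$\Theta\Big(\min\big\{\sqrt{k}\,\varepsilon^{-3},\ \varepsilon^{-4+2^{1-r}}\big\}\Big)$$

for all $r\le k\le\varepsilon^{-2}$, with absolute constants. The binary rate therefore survives for single labels. With many classes, however, pairs need $\varepsilon^{-7/2}$ rounds, triples need $\varepsilon^{-15/4}$, and every set size has its own exponent.

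Under the log loss the exponents are unbounded: with polynomially many classes, the worst-case horizon is $\widetilde\Theta(\varepsilon^{-r-2})$ for each fixed $r\ge2$. Even single labels with three classes take $\Theta(\varepsilon^{-13/4})$ rounds. All lower bounds hold when the given predictor is exactly correct and the data are i.i.d.

## 1 Introduction

A classifier's output is often read through sums. A user who asks whether an image shows a cat or a dog adds two predicted probabilities, and would like the result to be calibrated. As [GHR24] point out with this example, calibrated entries need not have a calibrated sum. We study the cost of calibrating such sums online while keeping the accuracy of a given predictor.

For $A\subseteq[k]$, a probability vector $\mathbf p\in\Delta^k$ and a label $y\in[k]$, write $\mathbf p(A):=\sum_{i\in A}p_i$ and $y(A):=\mathbb I_{y\in A}$.

**Definition 1 (Calibration error of a set).** For predictions $\mathbf p_1,\dots,\mathbf p_T$ and labels $y_1,\dots,y_T$, let

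$$\mathcal K_1^A:=\frac1T\sum_{v\in[0,1]}\Big|\sum_{t:\,\mathbf p_t(A)=v}\big(v-y_t(A)\big)\Big|.$$

This is the binary calibration error used in [HTY26], applied to the question of whether $y_t\in A$.

**Model 1 (Multiclass hinted prediction).** In round $t\in[T]$, nature chooses a hint $\mathbf q_t\in\Delta^k$ and a label $y_t\in[k]$, possibly depending on all earlier rounds. The learner sees $\mathbf q_t$, outputs a possibly random $\mathbf p_t\in\Delta^k$, and then sees $y_t$.

**Definition 2 (Recalibration of order $r$).** A learner achieves $(\alpha,\beta)$-recalibration of order $r$ under a loss $\ell$ if, against every strategy of nature,

$$\max_{|A|\le r}\mathbb E\big[\mathcal K_1^A\big]\le\alpha
\qquad\text{and}\qquad
\mathbb E\Big[\frac1T\sum_{t\in[T]}\big(\ell(\mathbf p_t,y_t)-\ell(\mathbf q_t,y_t)\big)\Big]\le\beta.$$

We write $T_\ell(k,r,\varepsilon)$ for the least horizon at which this is possible with $(\alpha,\beta)=(\varepsilon,\varepsilon^2)$.

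We consider the Brier loss $\ell_{\sf sq}(\mathbf p,y):=\|\mathbf p-\mathbf e_y\|_2^2$ and the log loss $\ell_{\sf log}(\mathbf p,y):=\log(1/p_y)$, and abbreviate their horizons by $T_{\sf sq}$ and $T_{\sf log}$.

The main result of [HTY26] is $T_{\sf sq}(2,1,\varepsilon)=\Theta(\varepsilon^{-3})$, with an upper bound covering all Lipschitz proper losses. That paper also runs its algorithm on a 100-class problem through a binary projection, and notes that its theory does not cover this experiment. One could run the binary algorithm separately for each set $A$, but the resulting numbers need not be the sums of any one vector. Our question is whether a single vector can attain the same rate.

### 1.1 Our results

Our main result gives matching bounds for the Brier loss.

**Theorem 1 (Informal, see Theorems 3 and 4).** For small $\varepsilon$, $2\le k\le\varepsilon^{-2}$ and $1\le r\le k$,

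$$T_{\sf sq}(k,r,\varepsilon)=\Theta\Big(\min\big\{\sqrt k\,\varepsilon^{-3},\ \varepsilon^{-4+2^{1-r}}\big\}\Big),$$

with absolute constants. For fixed $r$, the same holds for all $2\le k\le e^{1/\varepsilon}$.

Thus the rate of [HTY26] extends to single labels, or to a bounded number of classes, and no further. The extra cost comes from preserving the loss: without that requirement, $O(\varepsilon^{-3})$ rounds suffice for every fixed $r$ in the same range of $k$ (Remark 1).

The exponents also depend on the loss.

**Theorem 2 (Informal, see Theorems 5 and 6).** For fixed $r\ge2$ and $\varepsilon^{1-r}\le k\le\mathrm{poly}(1/\varepsilon)$, we have $T_{\sf log}(k,r,\varepsilon)=\widetilde\Theta(\varepsilon^{-r-2})$. Moreover, $T_{\sf log}(3,1,\varepsilon)=\Theta(\varepsilon^{-13/4})$.

Remark 1 of [HTY26] asks whether Lipschitzness is needed in the binary problem. Theorem 2 shows that it cannot simply be dropped from the $\varepsilon^{-3}$ bound once there are three classes.

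| | $r=1$ | $r=2$ | $r=3$ | general $r\ge2$ |
|---|---|---|---|---|
| Brier, lower bound from [HTY26] | $3$ | $3$ | $3$ | $3$ |
| Brier, optimal (Theorem 1) | $3$ | $7/2$ | $15/4$ | $4-2^{1-r}$ |
| Log, optimal (Theorem 2) | $13/4$ for $k=3$ | $4$ | $5$ | $r+2$ |

*Table 1: Exponents of $1/\varepsilon$. Except where marked, $k$ is a sufficiently large polynomial in $1/\varepsilon$.*

As in [HTY26], Definition 1 groups predictions by their exact values, and the hierarchy depends on this (Remark 1). Our bounds concern the number of rounds; we make no claim about running time. For the log loss, we do not determine the rate when $r=1$ and $k>3$, or when $k\ll\varepsilon^{1-r}$.

### 1.2 Technical overview

**Counting values.** Both directions reduce to one question. If every probability vector must be approximated at loss $\varepsilon^2$, how many distinct values must a sum of $r$ coordinates take? If the answer is $N_r$, the horizon is about $N_r\varepsilon^{-2}$. For the Brier loss, both proofs lead to the recurrence

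$$N_0=1,\qquad N_r\approx\sqrt{N_{r-1}}\,/\,\varepsilon.$$

**Rounding.** We write probabilities as integers over $M\approx\varepsilon^{-2}$ and keep only the leading half of each integer's binary digits. In a sum of such integers, either some term is small and has few possible values, or all terms share a large power of two. Balancing the two cases gives the recurrence. Dividing by the total to normalize would destroy this structure, so we restore the total by a carrying procedure.

**Tightness.** Consider pairs. Give one heavy label a random mass from an interval of constant length, and give $K$ light labels independent masses of order $1/K$. The loss budget lets the learner move the heavy label by $\varepsilon$, but a typical light label by only $\varepsilon/\sqrt K$.

When $K$ is a small multiple of $1/\varepsilon$, the light masses blur any grid onto which the heavy mass was rounded. Heavy–light sums can then be coarsened only to resolution $\varepsilon^{3/2}$. A third layer of about $\varepsilon^{-3/2}$ labels blurs that grid in turn, and so on.

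The obstacle is that the learner sees the whole hint first, and may adjust heavy labels to suit light ones. We show that the adjustments to heavier layers have too little entropy to be tailored to a typical label in the next layer.

### 1.3 Related work

**Online recalibration.** The binary problem was introduced in [KE17], improved in [OKS24], and solved at $(\varepsilon,\varepsilon^2)$ in [HTY26]. For fixed $k\ge3$, the results of [CHJL26] calibrate the entire vector at excess Brier loss $\varepsilon^2$ in $\widetilde O(\varepsilon^{-k-1})$ rounds. Related dimension-dependent rates for multicalibration appear in [HMRZ26]. Those notions condition on a whole vector, whereas each of our tests conditions on one scalar. Without hints, binary calibration takes polynomially fewer than $\varepsilon^{-3}$ rounds [DDF+25, Noa26].

**Calibration of label sets.** The case $r=1$ is a form of class-wise calibration [KPK+19]. The closest work on larger sets is [GHR24], which studies the batch setting and gives algorithms for a smooth relaxation. We know of no earlier lower bound for Definition 2 under the Brier loss beyond the one inherited from the binary problem.

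**Techniques.** Section 3 uses the standard combination of minimax forecasting [Har22] and exponential weights over tests [LNPR22, NRRX25]. Section 5.1 follows [CLNR26, HTY26] in using correct hints and comparing martingale moments. Nonuniform grids for probabilities appear in [ATP22, LSS25]. The information inequality in Lemma 4 is familiar from round elimination [SV08]. The new ingredients are the layered instance and its analysis, and exactly normalized roundings with few subset sums.

## 2 Preliminaries

**Notation.** Vectors are bold, and $p_i$ is a coordinate of $\mathbf p$. Logarithms are natural unless marked. Throughout, $k\ge2$, $1\le r\le k$, and $m$ is the number of nonempty subsets of $[k]$ of size at most $r$. Thus $\log m\le\min\{k,r\log(k+1)\}$. Under the log loss, we take hints to have positive entries.

**Losses.** Let $D_\ell(\mathbf q,\mathbf p):=\mathbb E_{y\sim\mathbf q}[\ell(\mathbf p,y)-\ell(\mathbf q,y)]$. This is $\|\mathbf p-\mathbf q\|_2^2$ for the Brier loss and $\mathrm{KL}(\mathbf q\|\mathbf p)$ for the log loss. We also use

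$$\chi^2(\mathbf q\|\mathbf p):=\sum_i\frac{(p_i-q_i)^2}{p_i}=\sum_i\frac{q_i^2}{p_i}-1$$

and the standard inequalities

$$\|\mathbf p-\mathbf q\|_1^2\le\min\big\{2\,\mathrm{KL}(\mathbf q\|\mathbf p),\ \chi^2(\mathbf q\|\mathbf p)\big\},
\qquad
\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(\mathbf q\|\mathbf p).\tag{1}$$

**Probability.** We write $H$ for entropy, $I$ for mutual information, and $\mathrm{TV}$ for total variation distance. If $x_1,\dots,x_n$ are independent, then $\sum_iI(x_i;Y)\le I(x_1,\dots,x_n;Y)$ for every $Y$. For integer-valued $Y$ and $a\ge1$,

$$H(Y)\le\mathbb E|Y|/a+\log(3a).\tag{2}$$

This follows by comparing with the distribution proportional to $e^{-|n|/a}$, whose normalizer is at most $1+2a$.

Finally, if a real martingale starts at zero, ends at $X$, and has sum of squared increments $Q$, then $\mathbb E X^4\le81\,\mathbb EQ^2$ [Bur88].

## 3 Recalibration from Rounding

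We first reduce the upper bounds to a problem with no online component.

**Definition 3 (Rounding).** A $(\delta,N)$-rounding of order $r$ consists of a finite set $\mathcal P\subset\Delta^k$ and, for each $\boldsymbol\mu\in\Delta^k$, a distribution $R(\boldsymbol\mu)$ on $\mathcal P$, with the following properties. Expectations are over $\mathbf p\sim R(\boldsymbol\mu)$.

1. For each $|A|\le r$, the set $\{\mathbf p(A):\mathbf p\in\mathcal P\}$ has at most $N$ elements.
2. For each $|A|\le r$, we have $\mathbb E|\mathbf p(A)-\boldsymbol\mu(A)|\le\delta$.
3. For the Brier loss, $\mathbb E\|\mathbf p-\boldsymbol\mu\|_2^2\le\delta^2$. For the log loss, all vectors in $\mathcal P$ are positive and $\mathbb E\chi^2(\boldsymbol\mu\|\mathbf p)\le\delta^2$.

For the log loss, property 3 implies property 2 by (1).

**Proposition 1.** Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/7$. Given a $(\delta,N)$-rounding of order $r$, one can achieve $(\varepsilon,\varepsilon^2)$-recalibration of order $r$ at every horizon $T\ge(N+\log(2m))/\delta^2$. In fact, $\mathbb E\max_{|A|\le r}\mathcal K_1^A\le\varepsilon$.

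*Proof.* Let $\mathcal G$ consist of the tests

$$g_0(\mathbf p,\mathbf q,y):=\tfrac1{16}\big(\ell(\mathbf p,y)-\ell(\mathbf q,y)\big),
\qquad
g_{A,\sigma}(\mathbf p,\mathbf q,y):=\delta\,\sigma(\mathbf p(A))\big(\mathbf p(A)-y(A)\big),$$

where $1\le|A|\le r$ and $\sigma$ assigns a sign to each possible value of $\mathbf p(A)$. Then $\log|\mathcal G|\le N+\log(2m)$.

We claim that for all $\boldsymbol\mu,\mathbf q$ and all $g\in\mathcal G$, independent draws $\mathbf p\sim R(\boldsymbol\mu)$ and $y\sim\boldsymbol\mu$ satisfy

$$\mathbb E\,e^{g(\mathbf p,\mathbf q,y)}\le1+2\delta^2.\tag{3}$$

For $g_{A,\sigma}$, this follows from property 2 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$.

For $g_0$ under the Brier loss, put $u=\|\mathbf p-\boldsymbol\mu\|_2^2$ and $v=\|\mathbf q-\boldsymbol\mu\|_2^2$. The loss difference is $\langle\mathbf p-\mathbf q,\mathbf p+\mathbf q-2\mathbf e_y\rangle$. Its mean over $y$ is $u-v$, and its square is at most $8\|\mathbf p-\mathbf q\|_2^2\le16(u+v)$. Hence $\mathbb E_ye^{g_0}\le1+u/8$.

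Under the log loss, Cauchy–Schwarz gives

$$\mathbb E_ye^{8g_0}=\sum_i\mu_i\sqrt{q_i/p_i}\le\sqrt{1+\chi^2(\boldsymbol\mu\|\mathbf p)},$$

so Jensen's inequality gives $\mathbb E_ye^{g_0}\le1+\chi^2(\boldsymbol\mu\|\mathbf p)$. In both cases, property 3 proves (3).

In round $t$, set $w_g:=\exp\big(\sum_{s<t}g(\mathbf p_s,\mathbf q_s,y_s)\big)$ and $\Phi_t:=\sum_gw_g$. Consider the finite zero-sum game on $\mathcal P\times[k]$ with cost $\sum_gw_ge^{g(\mathbf p,\mathbf q_t,y)}$. By (3) and the minimax theorem, some distribution on $\mathcal P$ has expected cost at most $(1+2\delta^2)\Phi_t$ against every $y$. The learner draws $\mathbf p_t$ from it.

It follows that $\mathbb E\Phi_{T+1}\le|\mathcal G|e^{2\delta^2T}$, and so

$$\mathbb E\max_{g\in\mathcal G}\sum_{t\in[T]}g(\mathbf p_t,\mathbf q_t,y_t)\le\log|\mathcal G|+2\delta^2T\le3\delta^2T.$$

Maximizing over signs gives $\mathbb E\max_A\mathcal K_1^A\le3\delta\le\varepsilon$. The test $g_0$ bounds the expected excess loss by $48\delta^2\le\varepsilon^2$. ∎

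## 4 Recalibration under the Brier Loss

### 4.1 Integers with few sums

Define

$$F:=\{0\}\cup\bigcup_{j\ge0}\big\{n\in2^j\mathbb Z:\ 4^j\le n<4^{j+1}\big\}.$$

Let $\mathrm{low}(n)$ be the largest power of two dividing $n$. A positive integer $n$ belongs to $F$ exactly when $n<4\,\mathrm{low}(n)^2$. Also, $|F\cap[0,4^j)|\le3\cdot2^j$.

**Lemma 1.** For $M\ge1$, at most $(32M)^{1-2^{-r}}$ integers in $[0,M]$ are sums of $r$ elements of $F$.

*Proof.* Let $s_r$ be their number, with $s_0=1$. For any integer $j\ge0$, either some summand is less than $4^j$, or all summands are positive multiples of $2^j$. Therefore

$$s_r\le3\cdot2^js_{r-1}+M2^{-j}.$$

Since $s_{r-1}\le2M$, the number $x:=\sqrt{2M/s_{r-1}}$ is at least $1$. Choosing $2^j\in(x/2,x]$ gives $s_r\le\sqrt{32Ms_{r-1}}$, and the claim follows by induction. ∎

The next lemma normalizes a vector without leaving $F$, using the least possible movement.

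**Lemma 2.** Let $M\ge1$ be a power of two and let $\mathbf n\in(F\cap[0,M])^k$. There is $\mathbf n'\in F^k$ with $\sum_in_i'=M$ and $\|\mathbf n'-\mathbf n\|_1=|M-\sum_in_i|$.

*Proof.* If $\mathbf n=\mathbf 0$, take $M\mathbf e_1$. Otherwise repeat the following step until the total is $M$. Choose a nonzero coordinate minimizing $\lambda:=\mathrm{low}(n_i)$, and add or subtract $\lambda$ there so that the total moves toward $M$.

The number $\lambda$ divides every coordinate. It also divides $M$, because $\lambda\le n_i\le M$. So the total never passes $M$, the vector stays nonzero, and its entries stay in $[0,M]$.

The new entry is a multiple of $2\lambda$ and is at most $2n_i<8\lambda^2$, so it belongs to $F$. All steps have the same sign, which gives the stated distance. ∎

### 4.2 Main upper bound

Set

$$N_*(\varepsilon):=\min\big\{\sqrt k\,\varepsilon^{-1},\ \varepsilon^{-2+2^{1-r}}\big\}.$$

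**Lemma 3.** For $\delta\in(0,1)$, the Brier loss has a $(\delta,O(N_*(\delta)))$-rounding of order $r$.

*Proof.* We give one rounding for each term of the minimum.

Let $M\in[4\delta^{-2},8\delta^{-2})$ be a power of two, and put $\mathbf x=M\boldsymbol\mu$. Independently round each $x_i$ to one of its neighbors in $F$, preserving its mean, to obtain $\mathbf n$. Since $M\in F$, all entries are at most $M$.

The variance of $n_i$ is at most $x_i$. Indeed, it is $x_i(1-x_i)$ if $x_i<1$, and otherwise the neighbors are at most $\sqrt{x_i}$ apart. Hence

$$\mathbb E\|\mathbf n-\mathbf x\|_2^2\le M,
\qquad
\mathbb E\big(\mathbf n(A)-\mathbf x(A)\big)^2\le M\quad\text{for every }A\subseteq[k].$$

Apply Lemma 2. The case $A=[k]$ gives $\mathbb E\|\mathbf n'-\mathbf n\|_1^2\le M$, so both displayed bounds hold for $\mathbf n'$ with $4M$ in place of $M$. Thus $\mathbf p=\mathbf n'/M$ has properties 2 and 3. Since $0\in F$, Lemma 1 gives property 1 with $N\le256\,\delta^{-2+2^{1-r}}$.

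For the other term, take $M=\lceil\sqrt k/\delta\rceil$, round to neighboring integers, and restore the total by unit steps. Each variance is at most $1/4$. The same argument bounds the mean squared errors of $\mathbf p$ by $k/M^2\le\delta^2$, and every sum takes at most $M+1$ values. ∎

Proposition 1 and Lemma 3 give the upper bound.

**Theorem 3.** There is an absolute constant $C$ such that, for all $k,r$ and $\varepsilon\in(0,1)$, $(\varepsilon,\varepsilon^2)$-recalibration of order $r$ under $\ell_{\sf sq}$ is possible whenever

$$T\ge C\,\frac{N_*(\varepsilon)+\log m}{\varepsilon^2}.$$

The term $\log m$ is dominated in the ranges of Theorem 1. Suppose $k\le\varepsilon^{-2}$. Then $\log m\le k\le\sqrt k/\varepsilon$, which handles the first term of $N_*$. For the second, if $2^{r-1}\ge\log(1/\varepsilon)$, then $k\le e\,\varepsilon^{-2+2^{1-r}}$. Otherwise $\log m\le r\log(k+1)=O(1/\varepsilon)$. This last bound also holds for fixed $r$ and $k\le e^{1/\varepsilon}$.

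**Remark 1 (Two relaxations).** If the loss requirement is dropped, round the partial sums of $\boldsymbol\mu$ down to multiples of $1/\lceil r/\delta\rceil$. This gives properties 1 and 2 with $N=O(r/\delta)$. Omitting $g_0$ from Proposition 1 then gives horizon $O(r\varepsilon^{-3}+\varepsilon^{-2}\log m)$.

If the loss requirement is kept but Definition 1 pools predictions in fixed bins of width $\varepsilon$, only $2^{O(1/\varepsilon)}$ sign patterns per set are needed. The horizon is then $O(\varepsilon^{-3}+\varepsilon^{-2}\log m)$.

## 5 Lower Bound

Section 5.1 shows that a learner forced to use many values needs many rounds. Section 5.2 constructs hints that force this, and Section 5.3 chooses their parameters.

### 5.1 From many values to miscalibration

A *cell* of width $h$ is an interval $[ih,(i+1)h)$ with $i\in\mathbb Z$.

**Definition 4 (Spread instance).** Let $\mathbf q\in\Delta^k$ and $A\subseteq[k]$ be independent and random, with $|A|\le r$ and $\mathbf q(A)\in[\frac14,\frac34]$. They are $(\varepsilon,N)$-spread under $\ell$ if there is $h>0$ such that every measurable prediction rule $\mathbf p=f(\mathbf q)\in\Delta^k$ satisfies the following.

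1. $\mathbb E|\mathbf p(A)-\mathbf q(A)|\le2\sqrt{\mathbb ED_\ell(\mathbf q,\mathbf p)}$.
2. If $\mathbb ED_\ell(\mathbf q,\mathbf p)\le2\varepsilon^2$, then $\Pr[\mathbf p(A)\in S_A]\le\frac34$ for every fixed family $(S_A)$ in which each set is a union of at most $N$ cells of width $h$.

**Proposition 2.** There are absolute constants $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, an $(\varepsilon,N)$-spread instance implies $T_\ell(k,r,\varepsilon)\ge cN\varepsilon^{-2}$.

*Proof.* Draw the hints independently from the instance, and draw $y_t\sim\mathbf q_t$. Draw $A$ once, independently of the play. Suppose a learner meets Definition 2 at horizon $T$.

Let $\mathcal H_t$ contain the learner's random seed and the rounds before $t$. Given $\mathcal H_t$, the prediction is a function of $\mathbf q_t$. Put $d_t:=\mathbb E[D_\ell(\mathbf q_t,\mathbf p_t)\mid\mathcal H_t]\ge0$. The loss guarantee says that $\sum_t\mathbb Ed_t\le\varepsilon^2T$. By Markov's inequality, property 1 and Jensen's inequality,

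$$\sum_t\Pr[d_t\le2\varepsilon^2]\ge\frac T2,
\qquad
\frac1T\sum_t\mathbb E|\mathbf p_t(A)-\mathbf q_t(A)|\le2\varepsilon.\tag{4}$$

Let $n:=\lceil T/N\rceil$. Call round $t$ *fresh* if the cell containing $\mathbf p_t(A)$ was visited fewer than $n$ times before. At most $N$ cells have already had $n$ visits, and they are determined by $\mathcal H_t$ and $A$. By property 2 and (4), the expected number of fresh rounds is at least $T/8$.

Fix $A$ and a cell $J$, and define

$$X_J:=\sum_t\mathbb I_{\mathbf p_t(A)\in J}\big(\mathbf q_t(A)-y_t(A)\big).$$

This is the final value of a martingale. Let $X_J'$ be its value when stopped at the $n$th visit to $J$, or at time $T$ if there is no such visit. Optional stopping gives $\mathbb E|X_J|\ge\mathbb E|X_J'|$.

Let $\nu_J$ count the fresh visits to $J$, and let $Q$ be the sum of squared increments of the stopped martingale. Then $\nu_J/16\le Q\le n$. We have $\mathbb E(X_J')^2=\mathbb EQ$, and Burkholder's inequality gives $\mathbb E(X_J')^4\le81n\,\mathbb EQ$. By Hölder's inequality,

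$$\mathbb E|X_J|\ge\frac{(\mathbb E(X_J')^2)^{3/2}}{(\mathbb E(X_J')^4)^{1/2}}\ge\frac{\mathbb E\nu_J}{144\sqrt n}.$$

The final bound holds trivially if $\mathbb EQ=0$.

Merging the predictions within a cell can only decrease the sum in Definition 1. Thus

$$\mathcal K_1^A\ge\frac1T\sum_J|X_J|-\frac1T\sum_t|\mathbf p_t(A)-\mathbf q_t(A)|.$$

Taking expectations, including over $A$, gives $\varepsilon\ge1/(1152\sqrt n)-2\varepsilon$. Hence $n\ge(3456\varepsilon)^{-2}$. For small $\varepsilon$ this is at least $2$, and so $T/N>n-1\ge n/2$. ∎

### 5.2 A layered instance

**Construction 1.** Choose $0\le s\le r-1$, powers of two $K_0\ge\dots\ge K_s=1$, and positive widths $\rho_0,\dots,\rho_s$ satisfying

$$\sum_{j=0}^sK_j<k,\qquad\rho_s=\frac14,\qquad\sum_{j<s}K_j\rho_j\le\frac14.$$

Reserve disjoint layers of labels, with $K_j$ labels in layer $j$. For each label $v$ in layer $j$, independently draw $x_v$ uniformly from $[0,\rho_j]$. Set $q_v=x_v$, except that the single label in layer $s$ receives $\frac14+x_v$. Split the remaining mass equally among the unreserved labels.

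Independently draw $w$ uniformly from $\{0,\dots,K_0-1\}$. Let $v_j$ be label number $w\bmod K_j$ of layer $j$, and put $A:=\{v_0,\dots,v_s\}$.

Each $v_j$ is uniform in its layer, and $\mathbf q(A)\in[\frac14,\frac34]$. Given $w$, the variable $\mathbf q(A)$ has density at most $4$, because of layer $s$.

**Lemma 4.** In Construction 1, suppose $\mathbf p=f(\mathbf q)$ satisfies $\mathbb E|p_{v_j}-q_{v_j}|\le a_j$ for all $j$, where $0<a_0\le\dots\le a_s$. Define

$$\Lambda_j:=\sum_{i=j}^sK_i\log\frac{9\cdot2^ia_i}{a_0},$$

and suppose that

$$\sum_{j=1}^s\frac{a_j}{\rho_{j-1}}\le\frac18,
\qquad
\sum_{j=1}^s\sqrt{\frac{2\Lambda_j}{K_{j-1}}}\le\frac18.\tag{5}$$

If each $S_A$ is a union of at most $N=1/(384a_0)$ cells of width $h=8a_0$, then $\Pr[\mathbf p(A)\in S_A]\le\frac34$.

*Proof.* For a label $v$ in layer $j\ge1$, round $p_v-q_v$ toward zero to a multiple $u_v$ of $2^{-j}a_0$. Then $\mathbb E|u_{v_j}|\le a_j$. Let $U_j$ be the tuple of all $u_v$ in layers $j,\dots,s$. In layer $i$, apply (2) to the integers $2^iu_v/a_0$ with $a=2^ia_i/a_0$. Summing over labels and using $3e<9$ gives

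$$H(U_j)\le\Lambda_j.$$

We add these adjustments one layer at a time. Define

$$Z_j:=\mathbf q(A)+\sum_{i=j}^su_{v_i}\qquad(1\le j\le s+1),$$

so that $Z_{s+1}=\mathbf q(A)$. We claim that, for $1\le j\le s$,

$$\mathrm{TV}\big((w,Z_j),(w,Z_{j+1})\big)\le\sqrt{\frac{2\Lambda_j}{K_{j-1}}}+\frac{a_j}{\rho_{j-1}}.\tag{6}$$

Let $\mathbf x$ collect the variables $x_v$ in layer $j-1$, and let $\mathbf x^-$ collect those in all other layers. By independence,

$$\sum_{v\text{ in layer }j-1}I(x_v;\mathbf x^-,U_j)\le I(\mathbf x;\mathbf x^-,U_j)=I(\mathbf x;U_j\mid\mathbf x^-)\le\Lambda_j.$$

Put $Y:=(w,\mathbf x^-,U_j)$, and let $x'$ be an independent uniform draw from $[0,\rho_{j-1}]$. Since $w$ is independent of $\mathbf q$ and selects a uniform label of the layer, the KL divergence of the law of $(Y,x_{v_{j-1}})$ from that of $(Y,x')$ is the average of the mutual informations on the left. Pinsker's inequality therefore gives

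$$\mathrm{TV}\big((Y,x_{v_{j-1}}),(Y,x')\big)\le\sqrt{\frac{\Lambda_j}{2K_{j-1}}}.\tag{7}$$

Both $Z_j$ and $Z_{j+1}$ equal $x_{v_{j-1}}$ plus a function of $Y$. Replace $x_{v_{j-1}}$ by $x'$ in each, paying (7) twice. Given $Y$, the two resulting variables are uniform on intervals of length $\rho_{j-1}$ that differ by a shift of $u_{v_j}$. Their conditional distance is at most $|u_{v_j}|/\rho_{j-1}$. Averaging over $Y$ proves (6).

Summing (6) and using (5), we obtain

$$\mathrm{TV}\big((w,Z_1),(w,\mathbf q(A))\big)\le\tfrac14.$$

Let $S_A^+$ be the $h$-neighborhood of $S_A$. Its length is at most $3Nh$, so $\Pr[\mathbf q(A)\in S_A^+]\le12Nh=\frac14$. Hence $\Pr[Z_1\in S_A^+]\le\frac12$.

Finally, $Z_1$ omits only the adjustment in layer $0$ and the rounding errors. Thus

$$\mathbb E|\mathbf p(A)-Z_1|\le a_0+\sum_{j\ge1}2^{-j}a_0\le2a_0.$$

Markov's inequality gives $\Pr[|\mathbf p(A)-Z_1|>h]\le\frac14$, and the lemma follows. ∎

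### 5.3 Main lower bound

**Theorem 4.** There are absolute constants $c,\varepsilon_0>0$ such that, for all $k\ge2$, $1\le r\le k$ and $\varepsilon\le\varepsilon_0$,

$$T_{\sf sq}(k,r,\varepsilon)\ge c\min\big\{\sqrt k\,\varepsilon^{-3},\ \varepsilon^{-4+2^{1-r}}\big\}.$$

*Proof.* In Construction 1, every prediction rule satisfies

$$\mathbb E|p_{v_j}-q_{v_j}|\le\sqrt{\mathbb E\|\mathbf p-\mathbf q\|_2^2/K_j}.$$

We will have $K_{j-1}\ge4K_j$, so summing over $j$ gives property 1 of Definition 4. For property 2, we may take $a_j:=2\varepsilon/\sqrt{K_j}$ in Lemma 4. If (5) holds, the instance is then spread with $N=\sqrt{K_0}/(768\varepsilon)$.

Let $b_0:=2^{16}$, let $c_0<\frac14$ be a small absolute constant, and put

$$K:=c_0\min\big\{k,\ \varepsilon^{-2(1-2^{1-r})}\big\}.$$

By Proposition 2, it suffices to satisfy (5) with $K_0=\Omega(K)$. If $K<16b_0$, take $s=0$, for which (5) is vacuous. This covers $r=1$.

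**Choosing the layers.** Otherwise, let $s$ be the largest integer in $[1,r-1]$ with $16^sb_0^{2^s-1}\le K$. Define the real number $b\ge b_0$ by $K=16^sb^{2^s-1}$, and set

$$\widehat K_j:=K\,16^{-j}b^{1-2^j}\qquad(0\le j\le s).$$

Then $\widehat K_0=K$, $\widehat K_s=1$, and $\widehat K_{j-1}/\widehat K_j=16b^{2^{j-1}}$. Round each $\widehat K_j$ up to a power of two $K_j$, and set $\rho_j:=2^{-j}/(8K_j)$ for $j<s$. These choices satisfy $K_{j-1}\ge4K_j$, $\sum_jK_j\le4K<k$, and $\sum_{j<s}K_j\rho_j\le\frac14$.

We also have

$$\varepsilon^2Kb\le16b_0^3c_0.\tag{8}$$

Indeed, if $s=r-1$, then $b\le K^{1/(2^s-1)}$, so $Kb\le K^{1/(1-2^{-s})}\le c_0\varepsilon^{-2}$. If $s<r-1$, maximality gives $b^{2^s-1}<16b_0^{2^{s+1}-1}$. Thus $b\le16b_0^3$, and we use $K\le c_0\varepsilon^{-2}$.

**The first sum in (5).** Substitution gives

$$\frac{a_j}{\rho_{j-1}}\le16\varepsilon\,2^j\frac{\widehat K_{j-1}}{\sqrt{\widehat K_j}}=256\cdot2^{-j}\varepsilon\sqrt{Kb}.$$

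By (8), the sum is at most $\frac18$ when $c_0$ is small enough.

**The second sum in (5).** For $i\ge1$,

$$\frac{9\cdot2^ia_i}{a_0}=9\cdot2^i\sqrt{K_0/K_i}\le13\cdot8^ib^{2^{i-1}}\le b^{2^i}.$$

Fix $j\ge1$ and put $z:=b^{2^{j-1}}$. For $i\ge j$, we have $K_i/K_{j-1}\le2\cdot16^{-(i-j+1)}/z$ and $\log b^{2^i}=2^{i-j+1}\log z$. Consequently,

$$\frac{2\Lambda_j}{K_{j-1}}\le\frac{4\log z}{z}\sum_{n\ge1}8^{-n}\le z^{-1/2}.$$

Since $z\ge b_0^j$, the $j$th summand in (5) is at most $16^{-j}$. The sum is at most $\frac1{15}$, which completes the proof. ∎

## 6 Extensions to the Log Loss

The log loss restricts the movement of small probabilities more tightly than the Brier loss does. Each added layer now multiplies the number of values by about $1/\varepsilon$.

### 6.1 Sets of at least two labels

**Lemma 5.** Let $r\ge2$. Let $\eta$ be an integer power of two and $B\ge8$ an integer, with $B\eta\le\frac12$, $B^2\le k$, and $2^B\ge2k/\eta^3$. Then the log loss has a $(CB^2\eta,(CB^5/\eta)^r)$-rounding of order $r$, for an absolute constant $C$.

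*Proof.* **Construction.** Put $\gamma:=(B^2+1)\eta^2\le\frac12$, and define $\mathbf x\in\Delta^k$ by

$$x_i:=(1-\gamma)\mu_i+\eta^2/k+\eta^2\,\mathbb I_{i\le B^2}.$$

Then $\chi^2(\boldsymbol\mu\|\mathbf x)\le(1-\gamma)^{-1}-1\le2\gamma$.

Let $z_i$ be the largest integer power of two that is at most $x_i$, and group the labels by $z_i$. There are at most $B$ groups. Call a group *crowded* if it has at least $B$ labels. Some group contains $B$ of the first $B^2$ labels, so some crowded group has mass at least $B\eta^2$.

Let $G$ be a crowded group of greatest mass, and let $W$ be the integer power of four with $W\le\mathbf x(G)<4W$. Then $4\eta^2\le W\le1$. Fewer than $B^2$ labels lie outside crowded groups, so

$$\sum_i\min\{x_i,W\}\le4BW+B^2W\le2B^2W.\tag{9}$$

Entries within a group differ by a factor of at most two. Hence $W/(2|G|)\le x_i<W$ for $i\in G$.

Put $\theta:=\eta/\sqrt W\le\frac12$, and round each $x_i$ down to a multiple of

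$$\lambda_i:=\theta\min\{z_i,W\}.$$

Each $\lambda_i$ is a power of two and is at least $2^{-B}$. The missing mass $\Gamma$ is therefore a multiple of $2^{-B}$, and (9) gives $\Gamma\le2B^2\theta W$.

We return this mass to $G$, whose labels share one spacing $\lambda$. Distribute $\lfloor\Gamma/\lambda\rfloor$ copies of $\lambda$ as evenly as possible over $G$. The remainder is a sum of at most $B$ distinct powers of two in $[2^{-B},\lambda)$. Give each to a different label of $G$. Call the result $\mathbf p$. It lies in $\Delta^k$, and its entries are multiples of $2^{-B}$.

**Accuracy.** We have $p_i\ge x_i/2$ and $|p_i-x_i|\le2\lambda_i+\mathbb I_{i\in G}\,\Gamma/|G|$. Moreover,

$$\sum_i\frac{\lambda_i^2}{x_i}\le2B^2\eta^2,
\qquad
\sum_{i\in G}\frac{(\Gamma/|G|)^2}{x_i}\le\frac{2\Gamma^2}W\le8B^4\eta^2.$$

It follows that

$$\chi^2(\boldsymbol\mu\|\mathbf p)\le4\chi^2(\boldsymbol\mu\|\mathbf x)+4\sum_i\frac{(p_i-x_i)^2}{x_i}=O(B^4\eta^2).$$

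**Counting.** Fix one of the at most $B$ possible values of $W$. Call $i$ *heavy* if $x_i\ge W$. Heavy labels lie outside $G$ and receive multiples of $\eta\sqrt W$. Sums over heavy labels therefore take at most $2/(\eta\sqrt W)$ values.

For any other label, $p_i$ is a multiple of $\theta z_i$ plus at most one power of two, and $p_i=O(B^2z_i)$. There are at most $B$ choices for $z_i$, $O(B^2/\theta)$ for the multiple, and $B+1$ for the extra term. So these entries lie in a set of size $V=O(B^4\sqrt W/\eta)$, which we may take to contain zero.

A set of at most $r$ labels has either no heavy label or at most $r-1$ other labels. Its sum thus takes at most

$$V^r+\frac{2V^{r-1}}{\eta\sqrt W}$$

values. Since $r\ge2$, the power of $W\le1$ in each term is nonnegative. Summing over $W$ proves the lemma. ∎

**Theorem 5.** Fix $r\ge2$. For all sufficiently small $\varepsilon$ and all $k\ge\varepsilon^{1-r}$,

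$$\Omega_r(\varepsilon^{-r-2})\le T_{\sf log}(k,r,\varepsilon)\le\varepsilon^{-r-2}(\log k)^{O(r)}.$$

*Proof.* For the upper bound, take $B=\lceil4\log_2(k/\varepsilon)\rceil$. Let $\eta$ be the largest power of two at most $\varepsilon/(7CB^2)$, with $C$ from Lemma 5. Since $k\ge1/\varepsilon$, for small $\varepsilon$ we have $B^2\le k$ and $\eta\ge\varepsilon/k$. The hypotheses of Lemma 5 hold, and Proposition 1 applies.

For the lower bound, put $s=r-1$ and let $b$ be the largest power of two at most $1/(64s^2\varepsilon)$. Use Construction 1 with $K_j=b^{s-j}$, and with $\rho_j=1/(4sK_j)$ for $j<s$. This reserves at most $2b^s<k$ labels.

By (1), $\mathbb E\|\mathbf p-\mathbf q\|_1\le\sqrt{2\,\mathbb E\,\mathrm{KL}(\mathbf q\|\mathbf p)}$. This gives property 1 of Definition 4 and allows $a_j=2\varepsilon/K_j$ in Lemma 4. The first sum in (5) is $8s^2\varepsilon b\le\frac18$. Also,

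$$\frac{\Lambda_j}{K_{j-1}}\le\frac{2\log(9(2b)^s)}b,$$

so the second sum tends to zero with $\varepsilon$. The instance is therefore spread with $N=b^s/(768\varepsilon)=\Omega_r(\varepsilon^{-r})$. Proposition 2 finishes the proof. ∎

### 6.2 Single labels with three classes

With three classes, a different obstruction appears. A label of mass about $\varepsilon$ must be predicted to within about $\varepsilon^{3/2}$. Since the predictions sum to one, the other two must jointly carry this precision. The best they can do is to split the extra digits equally.

**Theorem 6.** $T_{\sf log}(3,1,\varepsilon)=\Theta(\varepsilon^{-13/4})$ as $\varepsilon\to0$.

*Proof.* **Lower bound.** Independently draw $q_1$ uniformly from $[\frac14,\frac12]$ and $q_3$ uniformly from $[0,\varepsilon]$, and set $q_2=1-q_1-q_3$. Let $A$ be $\{1\}$ or $\{2\}$ with equal probability. We show that this instance is spread with $h=\varepsilon^{3/2}$ and $N=\varepsilon^{-5/4}/1440$. Property 1 follows from (1).

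Suppose $\mathbb E\,\mathrm{KL}(\mathbf q\|\mathbf p)\le2\varepsilon^2$. The event $\mathcal E$ that $\mathrm{KL}(\mathbf q\|\mathbf p)\le9\varepsilon^2$ has probability at least $\frac34$. On $\mathcal E$, inequality (1) gives $|\sqrt{p_i}-\sqrt{q_i}|\le3\varepsilon$, and hence

$$|p_1-q_1|\le7\varepsilon,\qquad|p_2-(1-q_1)|\le7\varepsilon,\qquad|p_3-q_3|\le15h.$$

Let $S_1,S_2$ each be a union of at most $N$ cells. Let $n_1$ count the cells of $S_1$ within $7\varepsilon$ of $q_1$, and let $n_2$ count the cells of $S_2$ within $7\varepsilon$ of $1-q_1$. Each cell is counted with probability at most $4(14\varepsilon+h)\le60\varepsilon$, so $\mathbb E[n_1+n_2]\le120\varepsilon N$.

Condition on $q_1$. If $\mathcal E$ holds, $p_1\in S_1$ and $p_2\in S_2$, then $p_3=1-p_1-p_2$ forces $q_3$ into one of $n_1n_2$ fixed intervals of length $32h$. The conditional probability of this is at most

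$$\min\{1,32\sqrt\varepsilon\,n_1n_2\}\le\sqrt{32\sqrt\varepsilon\,n_1n_2}\le3\varepsilon^{1/4}(n_1+n_2).$$

Its expectation is at most $360\varepsilon^{5/4}N=\frac14$. Thus $\Pr[p_1\in S_1,\ p_2\in S_2]\le\frac12$, which gives property 2. Now apply Proposition 2.

**Upper bound.** By Proposition 1, it suffices to give a $(\delta,O(\delta^{-5/4}))$-rounding. Let $M=4^b$ be the least power of four at least $\max\{1024,18\delta^{-2}\}$. Sort $\mathbf x=M\boldsymbol\mu$ so that $x_1\ge x_2\ge x_3$, and write $\bar x:=\max\{x,1\}$. Define $0\le j\le i\le b$ by

$$4^j\le\bar x_3<4^{j+1},\qquad4^i\le\bar x_2<4^{i+1}.$$

Round $\bar x_3$ up to a multiple $n_3$ of $2^j$. Then $n_3\in F$, so it takes $O(\sqrt M)$ values. Its residue modulo $2^i$ is $2^j$ times an integer with at most $l:=\min\{j+3,i-j\}$ binary digits. Split these digits into two halves, obtaining

$$n_3\equiv u+u'\pmod{2^i}.$$

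For fixed $i$, each of $u,u'$ takes at most $\sum_{j=0}^i2^{\lceil l/2\rceil}=O(2^{i/4})$ values.

Let $n_2$ be the least integer at least $\bar x_2$ with $n_2\equiv-u\pmod{2^i}$. Put $n_1:=M-n_2-n_3$, so that $n_1\equiv-u'\pmod{2^i}$. Both $n_2$ and $M-n_1$ lie in $[0,9\cdot4^i]$. Therefore $n_1$ and $n_2$ each take

$$\sum_{i\le b}O(2^i\cdot2^{i/4})=O(M^{5/8})=O(\delta^{-5/4})$$

values in total. Undoing the sorting costs only a constant factor.

Finally, $|n_3-x_3|\le2^j\le\sqrt{n_3}$ and $|n_2-x_2|\le2^i\le\sqrt{n_2}$. Hence $|n_1-x_1|\le2\sqrt M$ and $n_1\ge M/3-2\sqrt M\ge M/4$. It follows that

$$\chi^2(\boldsymbol\mu\|\mathbf n/M)\le\frac{16+1+1}M\le\delta^2.\qquad∎$$
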